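\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathsf R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Mf}{\mathfrak M}
\newcommand{\sing}{\mathfrak s}
\newcommand{\err}{\mathfrak e}
\DeclareMathOperator*{\essinf}{ess\,inf}
\setlist[enumerate,1]{label=(\alph*),leftmargin=*}

\title{Necessity of the density hypothesis for 2BSDE with erratic horizon and application to uncertain recovery}
\author{Claude}
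\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gennaro and Mastrolia solve second-order BSDEs stopped at a default time $\tau$, with one jump integrand $U$ for all models, assuming that $\tau$ has the same conditional density in every model. We determine how much of this hypothesis is needed for bounded Borel payoffs that are known at default in the right-continuous enlarged filtration. Consider a family of exogenous models that is stable under small deterministic changes of volatility and small smooth lags of $\tau$. The payoff decomposition behind their construction holds for all such payoffs if and only if $\tau$ has a conditional density in each model, and these densities may differ. For payoffs in $[0,1]$, the minimax error lies between half the largest singular mass and this mass. We give two applications under volatility uncertainty. (1) For an independent default whose law is known only through a concave modulus of continuity, $U$ can always be aggregated if and only if the modulus is Lipschitz. (2) Suppose the default has a bounded uncertain intensity and carries a mark whose law is chosen predictably in an analytic set. Then the 2BSDE is solvable for all bounded payoffs if and only if this set is dominated. In particular, an uncertain recovery rate can prevent existence even when $\tau$ is exponential and independent of the market.
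\end{abstract}

\section{Introduction}

\subsection{Second order BSDE and aggregation}

A second-order backward stochastic differential equation (2BSDE) is required to hold under every measure of a family $\Pc_0$, which is typically non-dominated because the volatility is controlled or ambiguous. Well-posedness for continuous processes is due to Soner, Touzi and Zhang \cite{STZ12}, and to Possama\"i, Tan and Zhou \cite{PTZ} for Borel data. It is important in applications that the integrands are \emph{aggregated}, meaning that they do not depend on $\p\in\Pc_0$. They determine hedges and optimal efforts, which have to be chosen without knowing the model.

For the diffusion integrand $Z$, aggregation follows from the pathwise construction of quadratic covariation. No such argument is available for the integrand $U$ of the compensated jump measure. The equations of \cite{KPZ,DMZ} are formulated with a single $U$. Possama\"i, Rodrigues and Saplaouras \cite{PRS} point out that a rigorous proof of its existence is missing. They prove well-posedness with a family $(U^\p)$, express doubt that this family can be aggregated in general, and leave the question open.

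\subsection{BSDE and 2BSDE with erratic horizon}

An exception noted in \cite{PRS} is the equation of Gennaro and Mastrolia \cite{GM}, which stops at an exogenous default time $\tau$, called an \emph{erratic horizon}. As in the single-measure theory of \cite{KLN,JMPR}, their construction starts by writing the $\Gc_{T\wedge\tau}$-measurable payoff as
\begin{equation}\label{eq:dec}
\xi=\xi^b\ind_{T<\tau}+\xi^a_\tau\ind_{\tau\le T},\qquad \xi^a\text{ predictable in the market filtration}.
\end{equation}
An auxiliary 2BSDE without jumps then gives the value $Y^b$ before default, and $U=\xi^a-Y^b$. The aggregation of $U$ therefore rests on one process $\xi^a$ serving for all models.

This is not automatic. The enlarged filtration $\mathbb G$ is right-continuous, so $\xi$ may depend on the market immediately after $\tau$, for instance through the right derivative of the quadratic variation. Under volatility uncertainty such information cannot be discarded as negligible, and value processes do depend on it, see \cite[Example 4.6]{NS}.

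The standing assumption of \cite{GM} is the \emph{$\Pc_0$-density hypothesis}: one kernel is the conditional density of $\tau$, in the sense of \cite{Jacod,EJJ}, under every $\p\in\Pc_0$. In particular, $\tau$ has the same law in all models. The earlier framework of Biagini and Zhang \cite{BZ} assumes a common intensity. We ask which part of such assumptions is needed.

\subsection{Contribution: exact conditions for aggregation at an erratic horizon}

\paragraph{Motivation with reporting lags and recovery.}
The date at which a default is declared is seldom modelled exactly, and neither is the fraction of a claim that is recovered. It is natural to allow for a small unknown lag, or for an unknown recovery schedule. We show that either can make aggregation impossible, even when it is deterministic and the market does not react to the default.

\paragraph{Contribution and structure.}
Section~\ref{sec:math} defines the singular mass $\sing(\p)$ of a model. For an exogenous default, it vanishes exactly when $\tau$ has a conditional density. We also define the minimax error $\err(\Pc_0)$ in \eqref{eq:dec} for payoffs in $[0,1]$. Theorem~\ref{thm:main} in Section~\ref{sec:main} states that
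\[
\tfrac12\sup_{\p\in\Pc_0}\sing(\p)\le\err(\Pc_0)\le\sup_{\p\in\Pc_0}\sing(\p)
\]
for every family that is stable under small deterministic changes of volatility and small smooth lags. For such families of exogenous models, the equality of the densities can thus be dropped, and their existence cannot.

Section~\ref{sec:app} turns to the 2BSDE, with volatility in an interval. Theorem~\ref{thm:hazard} and Corollary~\ref{cor:modulus} treat an independent default and show that the Lipschitz modulus is the exact threshold for its distribution function. Beyond the threshold we exhibit a solution with integrands $(U^\p)$ that can be aggregated on every countable subfamily, but not on $\Pc_0$. Theorem~\ref{thm:mark} treats a default with bounded uncertain intensity and a mark whose law ranges over an analytic set $\Lc$. Existence for all bounded payoffs is equivalent to $\Lc$ being dominated. This answers the question of \cite{PRS} for these two classes of stopped equations.

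Our counterexamples are Borel payoffs that use the right-continuity of $\mathbb G$, as \cite{GM} allows. If $\xi$ is given as a function of the default and of the path stopped at $\tau$, then \eqref{eq:dec} holds by definition.

\paragraph{Methodological contributions.}
We build a lag from independent digits on all scales. Each digit acts on a short time interval, and it is written into the volatility just after that interval ends. Given the past, the lagged default has a bounded density. Given the past and an arbitrarily short piece of the future, the lag is known up to countably many choices, so the singular part of the original law can be detected again.

Several ingredients are borrowed. Time averages were used for aggregation by Nutz \cite{Nutz}. Ruling out an aggregator by integrating over a parameter appears in \cite[Example 3.3]{STZ11}. Appendix~\ref{app} is a variant of the classical Cantor scheme for sets that are not thin, see \cite{KLW}.

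\section{Mathematical framework and Definitions}\label{sec:math}

\subsection{Probabilistic framework}

Let $\Omega^X$ be the space of continuous paths $[0,T]\to\mathbb R^d$ starting at $0$, and let $E$ be a Polish space of marks. We work on
\[
\Omega:=\Omega^X\times\big(((0,T)\times E)\cup\{\infty\}\big)
\]
with coordinates $X,\tau,L$. The value $\tau=\infty$ means that there is no default before $T$. In the \emph{unmarked} case, $E$ is a single point and is omitted.

Set $\Fc_t:=\sigma(X_s,s\le t)$. Let $\Gc^0_t$ be generated by $\Fc_t$ and the events $\{\tau\le s,L\in C\}$, for $s\le t$ and $C$ Borel. The filtration $\mathbb G=(\Gc_t)$ is the right limit of $\mathbb G^0=(\Gc^0_t)$.

\begin{definition}[Models]
A model is a probability $\p$ on $\Omega$ under which $X$ is a semimartingale in its own filtration, and $\langle X\rangle$ is absolutely continuous with positive definite density. The law of $X$ is its market law. The model is exogenous if $\p(\tau\le t,L\in C\mid\Fc_T)$ has an $\Fc_{t+}$-measurable version for all $t$ and $C$.
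\end{definition}

Exogeneity is the immersion property, which is part of the hypothesis of \cite{GM}. Throughout, $\Pc_0$ is a non-empty family of models.

For a left-continuous real function $\sigma$ of bounded variation, let $S_\sigma\omega:=\int_0^\cdot\sigma\,d\omega$ be the Riemann--Stieltjes integral. By integration by parts, $S_\sigma$ is a bounded operator on $\Omega^X$. If $\sigma\ge1$, its inverse is $S_{1/\sigma}$, as one checks on smooth paths. Under any model, $S_\sigma X$ is the It\^o integral.

For an integer $k\ge2$, a \emph{lag of order $k$} is a non-negative $\ell\in C_c^\infty(0,T)$ with
\[
\|\ell\|_{C^k}:=\max_{0\le r\le k}\|\ell^{(r)}\|_\infty\le1/k.
\]
We associate with it the diffeomorphism $\chi:=\mathrm{id}-\ell$ of $(0,T)$ and its inverse $\psi\ge\mathrm{id}$, with $\psi(\infty):=\infty$.

\begin{definition}[Stability]\label{def:stable}
An unmarked model $\p\in\Pc_0$ is interior if there is $k\ge2$ such that the law of $(S_\sigma X,\psi(\tau))$ under $\p$ belongs to $\Pc_0$, for every lag of order $k$ and every non-decreasing left-continuous $\sigma:[0,T]\to[1,1+1/k]$. The family is stable if all its models are interior.
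\end{definition}

These perturbations are deterministic and may be as small as we wish. They preserve exogeneity, independence of $X$ and $\tau$, and the local martingale property of $X$.

\subsection{Enlargement of filtration}

For a function $g$ on $(0,T)\times\Omega^X\times E$, we write $g_\tau:=g(\tau,X,L)\ind_{\tau<T}$. A Borel function $g$ is called
\begin{itemize}
\item \emph{Borel predictable} if $g(u,\omega,e)=g(u,\omega',e)$ whenever $\omega=\omega'$ on $[0,u]$;
\item \emph{progressive} if $g(u,\omega,e)=g(u,\omega',e)$ whenever $\omega=\omega'$ on $[0,s]$ for some $s>u$.
\end{itemize}
A Borel variable $\xi$ is $\Gc_{T\wedge\tau}$-measurable if and only if $\xi\ind_{\tau<s}$ is $\Gc^0_s$-measurable for every $s\le T$. On $\{\tau<s\}$, this $\sigma$-field is generated by $\tau$, $L$ and $X_{\cdot\wedge s}$. Hence the $\Gc_{T\wedge\tau}$-measurable variables, which we call \emph{payoffs}, are exactly
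\[
\xi=\xi^b(X)\ind_{\tau=\infty}+\varphi_\tau,\qquad \xi^b\text{ Borel},\quad\varphi\text{ progressive}.
\]
We say that $\xi$ has a \emph{common decomposition} on $\Pc_0$ if there is a Borel predictable $\xi^a$ with $\varphi_\tau=\xi^a_\tau$, $\p$-a.s. for all $\p\in\Pc_0$. The minimax error is
\[
\err(\Pc_0):=\sup_\varphi\,\inf_\eta\,\sup_{\p\in\Pc_0}\E^\p|\varphi_\tau-\eta_\tau|,
\]
where $\varphi$ is progressive with values in $[0,1]$ and $\eta$ is Borel predictable. By truncation, we may restrict $\eta$ to take values in $[0,1]$.

\begin{definition}[Singular mass]
A set $A\subset(0,T)\times\Omega^X$ is negligible if $\ind_A$ is progressive and $\{u:(u,\omega)\in A\}$ is Lebesgue-null for every $\omega$. For an unmarked model, we set
\[
\sing(\p):=\sup\{\p((\tau,X)\in A):A\text{ negligible}\}.
\]
\end{definition}

\begin{lemma}\label{lem:sing}
The number $\sing(\p)$ is at most the expected mass of the Lebesgue-singular part on $(0,T)$ of the conditional law of $\tau$ given $\Fc_T$. Equality holds if $\p$ is exogenous.
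\end{lemma}

\begin{proof}
The inequality follows by conditioning on $\Fc_T$. Let $\p$ be exogenous. For rational $q$, choose an $\Fc_{q+}$-measurable version $a_q\in[0,1]$ of $\p(\tau\le q\mid\Fc_T)$, and put
\begin{equation}\label{eq:Gamma}
\Gamma^\p_t:=\inf_{q>t}\,\sup_{r\le q}a_r,\qquad t<T,
\end{equation}
where $q,r$ are rationals in $(0,T)$. This process is $(\Fc_{t+})$-adapted, non-decreasing and right-continuous on every path. It is a.s. the conditional distribution function of $\tau$. The set
\[
\big\{(u,\omega):\limsup_n n\big(\Gamma^\p_{u+1/n}-\Gamma^\p_{u-1/n}\big)(\omega)=\infty\big\}
\]
is progressive. By the differentiation theorem for measures, its sections are Lebesgue-null and carry the singular part of $d\Gamma^\p$.
\end{proof}

\subsection{Formulation and Definition}

Whenever we consider the 2BSDE, the models are exogenous and the conditional law of $\tau$ given $\Fc_T$ has no atom in $(0,T)$. Then $X$ is a $\mathbb G$-semimartingale and $\tau$ is totally inaccessible. Let $\tilde N^\p$ be the compensated version of the random measure $\ind_{\tau<T}\delta_{(\tau,L)}$, and let $\Gc^-:=\sigma(\tau,L,X_{\cdot\wedge\tau})$. The equation is
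\begin{align}
Y_t=\xi&+\int_{t\wedge\tau}^{T\wedge\tau}F^\p_s(Y_s,Z_s,U_s)\,ds-\int_{t\wedge\tau}^{T\wedge\tau}Z_s\cdot dX^{c,\p}_s-\int_{t\wedge\tau}^{T\wedge\tau}\!\!\int_EU_s(e)\,\tilde N^\p(ds,de)\nonumber\\
&-\int_{t\wedge\tau}^{T\wedge\tau}dM^\p_s+K^\p_{T\wedge\tau}-K^\p_{t\wedge\tau},\qquad 0\le t\le T,\ \p\text{-a.s.}\label{eq:2bsde}
\end{align}
As usual, the generator term is unchanged when $U$ is modified on a null set of the compensator. In the unmarked case with an intensity, moving the compensator into $F^\p$ gives the form used in \cite{GM}.

\begin{definition}[2BSDE with erratic horizon]\label{def:sol}
A solution is a tuple $(Y,Z,U,(M^\p),(K^\p))$ that satisfies the following for every $\p\in\Pc_0$, in the $\p$-augmentation of $\mathbb G$.
\begin{enumerate}
\item $Y$ is adapted and a.s. c\`adl\`ag, $Z$ and $U$ are predictable, and \eqref{eq:2bsde} holds. Both stochastic integrals are square-integrable martingales, and $\sup_t|Y_t|\in L^2(\p)$.
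\item $M^\p$ is a square-integrable martingale orthogonal to $X^{c,\p}$ and to the jump measure. The latter means $\E^\p[\Delta M^\p_\tau\ind_{\tau<T}\mid\Gc^-]=0$.
\item $K^\p$ is predictable, c\`adl\`ag, non-decreasing, square-integrable and null at $0$. For every $t$,
\[
\essinf_{\p'\in\Pc_0,\ \p'=\p\text{ on }\Gc_t}\E^{\p'}\big[K^{\p'}_{T\wedge\tau}-K^{\p'}_{t\wedge\tau}\mid\Gc_t\big]=0,\quad\p\text{-a.s.}
\]
\end{enumerate}
A model-dependent solution is defined in the same way, with a family $(U^\p)$ in place of $U$.
\end{definition}

We ask only that $U$ be predictable in each augmented filtration. This is weaker than predictability in their intersection, as required in \cite{GM}, so our non-existence results cover that class as well.

\begin{remark}\label{rem:agree}
Let $G\in\Gc_t$ with $t<T$. For $u>t$ we have $\ind_G(\omega,u,e)=\ind_G(\omega,\infty)$, and $\ind_G$ depends on $\omega$ only through $\omega|_{[0,s]}$, for every $s>t$. Consider two models whose market laws agree on $\Fc_{t+}$. Suppose their conditional laws of $(\tau,L)$ given $X$, restricted to $(0,t]\times E$, are given by the same $\Fc_t$-measurable kernel. Then the probability of $G$ in both models is the expectation of the same $\Fc_{t+}$-measurable variable. The two models therefore agree on $\Gc_t$.
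\end{remark}

\section{Sufficiency and necessity of a conditional density}\label{sec:main}

\subsection{Existence of a common decomposition via time averages}

\begin{lemma}\label{lem:average}
Let $\varphi$ be bounded and progressive. Then
\[
\xi^a(u,\omega,e):=\limsup_n\,n\int_{(u-1/n)^+}^u\varphi(s,\omega,e)\,ds
\]
is Borel predictable. For every $(\omega,e)$, it equals $\varphi(u,\omega,e)$ for Lebesgue-a.e. $u$. In the unmarked case, $\p(\varphi_\tau\ne\xi^a_\tau)\le\sing(\p)$ for every model $\p$.
\end{lemma}

\begin{proof}
For $s<u$, the value $\varphi(s,\omega,e)$ depends on $\omega$ only through $\omega|_{[0,u]}$. This gives predictability. The second claim is Lebesgue's differentiation theorem. It shows that $\{\varphi\ne\xi^a\}$ is negligible, which gives the third.
\end{proof}

The next proposition shows that a singular hazard is harmless as long as only one of the two sources of uncertainty is present.

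\begin{proposition}\label{prop:alone}
Let $\Pc_0$ consist of unmarked exogenous models in which the conditional law of $\tau$ given $\Fc_T$ has no atom in $(0,T)$. Every bounded payoff has a common decomposition in each of the following cases.
\begin{enumerate}
\item On $(0,T)$, all these conditional laws are absolutely continuous with respect to one finite atomless measure $m$.
\item All market laws are absolutely continuous with respect to one probability $\R$. This holds in particular if $\Pc_0$ is countable.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), average with respect to $m$ in Lemma~\ref{lem:average}, with $0/0:=0$. The change of variable $u\mapsto m((0,u])$ reduces convergence $m$-a.e. to Lebesgue's theorem.

For (b), work under $\R$ in the usual augmentation of $(\Fc_t)$. Let $\eta$ be a Borel predictable version of the predictable projection of $\varphi$. Fix $\p\in\Pc_0$ and let $\Gamma$ be the pathwise continuous part of \eqref{eq:Gamma}. The process $\int_0^\cdot(\varphi-\eta)\,d\Gamma$ is continuous and of finite variation, and it is adapted because $\varphi$ is progressive. Since $\Gamma$ is predictable,
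\[
\E^\R\int_0^T\zeta(\varphi-\eta)\,d\Gamma=0\quad\text{for every bounded predictable }\zeta.
\]
The process is thus a martingale, so it vanishes $\R$-a.s., and hence $\p$-a.s. Under $\p$, $d\Gamma$ is the conditional law of $\tau$ on $(0,T)$. Therefore $\varphi_\tau=\eta_\tau$, $\p$-a.s.
\end{proof}

\subsection{Auxiliary volatilities and lags}

In the two lemmas below, $n$ runs over a countable index set, $\Theta=\prod_n\{0,\dots,m_n-1\}$ for some positive integers $m_n$, and $\pi$ is the product of the uniform laws. The first lemma writes the digit $\theta_n$ into the volatility at a prescribed time $s_n$.

\begin{lemma}\label{lem:code}
For every model $\p$ there is a dense set $D\subset(0,T)$ with the following property. Given $k\ge2$, a space $\Theta$ and distinct points $s_n\in D$, there are non-decreasing left-continuous functions $\sigma_\theta:[0,T]\to[1,1+1/k]$ and Borel maps $\hat\theta:\Omega^X\to\Theta$, $\hat X:\Omega^X\to\Omega^X$ such that, with $S_\theta:=S_{\sigma_\theta}$:
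\begin{enumerate}
\item $(\theta,\omega)\mapsto S_\theta\omega$ is Borel, and $(S_\theta\omega)|_{[0,u]}$ depends on $\theta$ only through $(\theta_n)_{s_n<u}$;
\item if $\omega=\omega'$ on $[0,s]$, then $\hat\theta_n(\omega)=\hat\theta_n(\omega')$ whenever $s_n<s$, and $\hat X(\omega)=\hat X(\omega')$ on $[0,s]$;
\item for every $\theta$, we have $\hat\theta(S_\theta X)=\theta$ and $\hat X(S_\theta X)=X$, $\p$-a.s.
\end{enumerate}
If $X$ is a Brownian motion, one can take $D=(0,T)$.
\end{lemma}

\begin{proof}
Let $D$ be the set of times at which $\mathrm{Tr}\langle X\rangle$ is a.s. differentiable with positive derivative. By Fubini's theorem it has full Lebesgue measure. Choose $a_n>0$ with $\sum_na_nm_n\le\log(1+1/k)$ and set
\[
\sigma_\theta(t):=\exp\Big(\sum_na_n\theta_n\ind_{s_n<t}\Big).
\]
Property (a) follows by considering Riemann sums.

By \cite{Kar}, there are $\Fc_t$-measurable functions $q_t$ equal to $\mathrm{Tr}\langle X\rangle_t$ a.s. under every semimartingale law. With the convention that an undefined quotient is $0$, put
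\[
r_n:=\limsup_{i\to\infty}\frac{q_{s_n+1/i}-q_{s_n}}{q_{s_n}-q_{s_n-1/i}}.
\]
Let $\hat\theta_n$ be the $j\in\{0,\dots,m_n-1\}$ with $r_n=e^{2a_nj}$, or $0$ if there is none. Set $\hat X(\omega):=S_{\hat\theta(\omega)}^{-1}\omega$. Property (b) holds by construction.

Finally, $\mathrm{Tr}\langle S_\theta X\rangle=\int\sigma_\theta^2\,d\mathrm{Tr}\langle X\rangle$. Since the $s_n$ are distinct points of $D$, almost surely
\[
r_n(S_\theta X)=\sigma_\theta(s_n+)^2/\sigma_\theta(s_n)^2=e^{2a_n\theta_n}\quad\text{for all }n.
\]
This gives (c).
\end{proof}

The second lemma is the main construction. It provides a random lag for which the lagged time is almost independent of the digits written before it.

\begin{lemma}\label{lem:lag}
Let $J=[a,b]\subset(0,T)$, let $D\subset(0,T)$ be dense, and let $k\ge2$ and $\varepsilon\in(0,1)$. There are a space $\Theta$, distinct points $s_n\in D$ and functions $g_n$ such that $\ell_\theta:=\sum_n\theta_ng_n$ is a lag of order $k$ for every $\theta$. The associated maps $\chi_\theta$ and $\psi_\theta$ are jointly continuous in $\theta$ and time, and:
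\begin{enumerate}
\item for $u<s$, only finitely many $n$ satisfy both $g_n(u)\ne0$ and $s_n\ge s$;
\item for $t\in J$, the law of $\psi_\theta(t)$ under $\pi$ is absolutely continuous;
\item if $t\in J$, and $f:(0,T)\times\Theta\to[0,1]$ is Borel with $f(u,\theta)$ depending only on $u$ and $(\theta_n)_{s_n<u}$, then
\[
\Big|\int f(\psi_\theta(t),\theta)\,\pi(d\theta)-\iint f(\psi_{\theta'}(t),\theta)\,\pi(d\theta)\pi(d\theta')\Big|\le\varepsilon.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1. Construction.} Fix $b'\in(b,T)$, and set $I:=[a,b']$ and $\rho:=\min(1/k,\varepsilon/3,b'-b)$. For each level $i\ge1$, choose finitely many smooth functions $\phi_{i,j}:(0,T)\to[0,1]$ such that
\begin{itemize}
\item their supports are non-empty, have diameter at most $T/i$, and lie in a compact subset of $(0,T)$ that does not depend on $i$;
\item at every $u\in I$, at least one of them equals $1$.
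\end{itemize}
We use a single function at level $1$. The indices are the pairs $n=(i,j)$. Choose distinct points $s_{i,j}\in D$ with
\[
0<s_{i,j}-\max\operatorname{supp}\phi_{i,j}<1/i.
\]
Put $c_i:=\sum_j\|\phi_{i,j}\|_{C^{k+i}}\ge1$ and $\delta_0:=\rho/(2c_1)$. Choose $\delta_1,\delta_2,\dots$ successively so that each ratio $\delta_{i-1}/\delta_i$ is an integer at least $2$, and
\[
\delta_{i-1}c_i\le2^{-i}\rho\delta_0,\qquad i\ge2.
\]
Set $m_{i,j}:=\delta_{i-1}/\delta_i$ and $g_{i,j}:=\delta_i\phi_{i,j}$.

The terms of level $i$ in $\ell_\theta$ have total $C^{k+i}$-norm at most $\delta_{i-1}c_i$. The series therefore converges in every $C^r$, uniformly in $\theta$, which also gives the joint continuity. Moreover,
\begin{equation}\label{eq:size}
\|\ell_\theta\|_{C^k}\le\rho,\qquad0\le\ell_\theta\le(1+\rho)\delta_0\le b'-b.
\end{equation}
If $g_{i,j}(u)\ne0$, then $u<s_{i,j}<u+(T+1)/i$. This proves (a).\medskip

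\textit{Step 2. The lag at a fixed time.} Let $\mathcal K_u:=\sigma(\theta_n:s_n\le u)$. Since $g_n(u)=0$ when $s_n\le u$, the variable $\ell_\theta(u)$ is independent of $\mathcal K_u$.

For $u\in I$, choose at each level an index $j(i)$ with $\phi_{i,j(i)}(u)=1$. The sum $\sum_i\delta_i\theta_{i,j(i)}$ is a mixed-radix expansion with independent uniform digits, so it is uniform on $[0,\delta_0]$. The other terms of $\ell_\theta(u)$ are independent of this sum. Hence $\ell_\theta(u)$ has a density bounded by $1/\delta_0$.\medskip

\textit{Step 3. The lagged time.} Fix $t\in J$ and put $t_1:=t+(1+\rho)\delta_0$. We have $\psi_\theta(t)=t+\ell_\theta(\psi_\theta(t))$, so $\psi_\theta(t)\in[t,t_1]\subset I$ by \eqref{eq:size}. The equality $\psi_\theta(t)=t$ requires $\ell_\theta(t)=0$, which has probability zero.

Let $t\le u<v\le t_1$. Since $\chi_\theta$ is increasing and $(1+\rho)$-Lipschitz,
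\[
\{u<\psi_\theta(t)\le v\}=\{\chi_\theta(u)<t\le\chi_\theta(v)\}\subset\{0<\ell_\theta(u)-(u-t)\le(1+\rho)(v-u)\}.
\]
By Step 2, for every $C\in\mathcal K_u$,
\begin{equation}\label{eq:key}
\pi\big(\{u<\psi_\theta(t)\le v\}\cap C\big)\le\frac{1+\rho}{\delta_0}\,(v-u)\,\pi(C).
\end{equation}
Taking $C=\Theta$ gives (b).\medskip

\textit{Step 4. Comparison.} On $(t,t_1]\times\Theta$, let $\kappa_1$ be the law of $(\psi_\theta(t),\theta)$ under $\pi$, and let $\kappa_0$ be the law of $(\psi_{\theta'}(t),\theta)$ under $\pi\otimes\pi$. Put $\kappa:=\frac{1+\rho}{\delta_0}\,du\otimes\pi$.

By \eqref{eq:key}, $\kappa_1\le\kappa$ on the rectangles $(u,v]\times C$ with $C\in\mathcal K_u$. The same holds for $\kappa_0$, by independence and the case $C=\Theta$. These rectangles form a semiring that contains the whole space. By the monotone class theorem, both inequalities extend to the $\sigma$-field it generates.

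The maps $u$ and $\theta_n\ind_{s_n<u}$ are measurable for this $\sigma$-field, hence so is $f$. On it, $\kappa-\kappa_0$ and $\kappa-\kappa_1$ are positive measures of mass $(1+\rho)^2-1\le\varepsilon$. The integrals of $f$ against them both lie in $[0,\varepsilon]$, which gives (c).
\end{proof}

\subsection{The minimax error}

\begin{theorem}\label{thm:main}
For every family $\Pc_0$ of unmarked models,
\[
\frac12\sup_{\p\in\Pc_0\text{ interior}}\sing(\p)\le\err(\Pc_0)\le\sup_{\p\in\Pc_0}\sing(\p).
\]
If $\Pc_0$ is stable, then every bounded payoff has a common decomposition if and only if $\sing(\p)=0$ for all $\p\in\Pc_0$. For exogenous models, this means that under each $\p$ the conditional law of $\tau$ given $\Fc_T$ has a density on $(0,T)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:average} gives the upper bound and the sufficiency of $\sing\equiv0$. Lemma~\ref{lem:sing} gives the last sentence. It remains to prove the lower bound, which implies necessity. We first perturb an interior model, then construct the payoff, and finally compare two mixtures of the perturbed models.\medskip

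\textit{Step 1. Perturbed models.} Let $\p$ be interior, with $k$ as in Definition~\ref{def:stable}, and let $\varepsilon\in(0,1)$. Choose a negligible set $A$ and a compact interval $J\subset(0,T)$ such that
\[
\p((\tau,X)\in A)\ge\sing(\p)-\varepsilon,\qquad\p(\tau\in(0,T)\setminus J)\le\varepsilon.
\]
Take $D$ from Lemma~\ref{lem:code}. Apply Lemma~\ref{lem:lag}, and then apply Lemma~\ref{lem:code} to the resulting $\Theta$ and $(s_n)$. Let $\p^{\theta,\theta'}\in\Pc_0$ be the law of $(S_\theta X,\psi_{\theta'}(\tau))$ under $\p$, and define
\begin{equation}\label{eq:mix}
\Q_1:=\int\p^{\theta,\theta}\,\pi(d\theta),\qquad\Q_0:=\iint\p^{\theta,\theta'}\,\pi(d\theta)\pi(d\theta').
\end{equation}
These two mixtures need not belong to $\Pc_0$.\medskip

\textit{Step 2. The payoff.} Write $\vartheta\sim\theta$ if the two sequences differ in finitely many places. Define
\[
B:=\big\{(u,\omega):\ (\chi_\vartheta(u),\hat X(\omega))\in A\text{ for some }\vartheta\sim\hat\theta(\omega)\big\}.
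\]
There are countably many ways to overwrite finitely many digits, so $B$ is Borel. Each section of $B$ is a countable union of images of a Lebesgue-null set under diffeomorphisms, so it is Lebesgue-null.

We check that $B$ is progressive. Let $(u,\omega)\in B$ with witness $\vartheta$, and let $\omega'=\omega$ on $[0,s]$ with $s>u$. Put $\vartheta'_n:=\vartheta_n$ if $g_n(u)\ne0$, and $\vartheta'_n:=\hat\theta_n(\omega')$ otherwise. Then
\[
\chi_{\vartheta'}(u)=\chi_\vartheta(u)\le u<s.
\]
Suppose $\vartheta'_n\ne\hat\theta_n(\omega')$. Then $g_n(u)\ne0$ and, by Lemma~\ref{lem:code}(b), either $\vartheta_n\ne\hat\theta_n(\omega)$ or $s_n\ge s$. By Lemma~\ref{lem:lag}(a) there are finitely many such $n$, so $\vartheta'\sim\hat\theta(\omega')$. Finally, $\hat X(\omega')=\hat X(\omega)$ on $[0,s]$ and $A$ is progressive. Thus $\vartheta'$ witnesses $(u,\omega')\in B$. We take $\varphi:=\ind_B$.\medskip

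\textit{Step 3. The payoff separates the mixtures.} Fix $\theta$. By Lemma~\ref{lem:code}(c), up to a $\p$-null set, $(\tau,X)\in A$ implies $(\psi_\theta(\tau),S_\theta X)\in B$, with witness $\theta$. Hence
\[
\E^{\Q_1}[\varphi_\tau]\ge\sing(\p)-\varepsilon.
\]
On the other hand, fix $\theta$, $\omega$ and $t\in J$. The section of $B$ at $S_\theta\omega$ is Lebesgue-null. By Lemma~\ref{lem:lag}(b), it does not contain $\psi_{\theta'}(t)$ for $\pi$-a.e. $\theta'$. Hence $\E^{\Q_0}[\varphi_\tau]\le\varepsilon$.\medskip

\textit{Step 4. Predictable processes do not.} Let $\eta$ be Borel predictable with values in $[0,1]$. For fixed $\omega$, Lemma~\ref{lem:code}(a) shows that $f(u,\theta):=\eta(u,S_\theta\omega)$ satisfies the assumption of Lemma~\ref{lem:lag}(c). We integrate that estimate over $(\omega,t)$ under $\p$. Times in $(0,T)\setminus J$ contribute at most $\varepsilon$, so
\[
\big|\E^{\Q_1}[\eta_\tau]-\E^{\Q_0}[\eta_\tau]\big|\le2\varepsilon.
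\]
Together with Step 3, this yields
\begin{equation}\label{eq:gap}
\E^{\Q_1}[\varphi_\tau-\eta_\tau]-\E^{\Q_0}[\varphi_\tau-\eta_\tau]\ge\sing(\p)-4\varepsilon.
\end{equation}
By \eqref{eq:mix}, the left side is at most $2\sup_{\p'\in\Pc_0}\E^{\p'}|\varphi_\tau-\eta_\tau|$. Since $\eta$ and $\varepsilon$ are arbitrary, $\err(\Pc_0)\ge\sing(\p)/2$.
\end{proof}

\begin{remark}
The $\Pc_0$-density hypothesis implies $\sing\equiv0$. Lemma~\ref{lem:average} therefore justifies the use of a single process $\xi^a$ in \cite[Lemma 2.8]{GM}, which is quoted there from the single-measure theory. Unbounded payoffs are covered by applying the lemma to $\arctan\varphi$.
\end{remark}

\begin{remark}
Hardin and Taylor \cite{HT} use the axiom of choice to guess a path from its past. For every path, their guess at time $u$ is correct on a right neighbourhood of $u$, except for countably many $u$. Evaluating $\varphi$ on this guess gives a non-anticipative $\eta$ that differs from $\varphi$ at only countably many times on each path. Apply Theorem~\ref{thm:main} to all models with an independent default that is atomless on $(0,T)$. It shows that, for some $\{0,1\}$-valued $\varphi$, no such $\eta$ is Borel. By Lemma~\ref{lem:average}, a Borel choice always exists if the errors need only be Lebesgue-null.
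\end{remark}

\section{Application to 2BSDE in erratic environments}\label{sec:app}

We now take $d=1$ and fix $\bar a>1$. Let $\Vc$ be the set of martingale laws on $\Omega^X$ under which $\langle X\rangle$ is absolutely continuous with density in $[1,\bar a]$. This set is closed under mixtures. We combine it first with an uncertain hazard and then with an uncertain mark.

\subsection{From the jump integrand to the decomposition}

Consider a model-dependent solution. The predictable process $K^\p$ does not jump at the totally inaccessible time $\tau$. Hence \eqref{eq:2bsde} gives $\xi-Y_{\tau-}=U^\p_\tau(L)+\Delta M^\p_\tau$ on $\{\tau<T\}$. Conditioning on $\Gc^-$ yields
\begin{equation}\label{eq:jump}
Y_{\tau-}+U^\p_\tau(L)=\E^\p[\xi\mid\Gc^-]\quad\text{on }\{\tau<T\},\ \p\text{-a.s.},
\end{equation}
whatever the generator. The following lemma removes the augmentations allowed in Definition~\ref{def:sol}.

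\begin{lemma}\label{lem:reduce}
Assume that $\p(\tau=\infty\mid\Fc_T)>0$ a.s. for all $\p\in\Pc_0$. Let $(\p^{\theta,\theta'})$ be a measurable family in $\Pc_0$ whose market laws $\R^\theta$ do not depend on $\theta'$. Assume that some $\bar\p\in\Pc_0$ has market law $\int\R^\theta\pi(d\theta)$.

If \eqref{eq:2bsde} has a solution for a payoff $\xi=\xi^b\ind_{\tau=\infty}+\varphi_\tau$ with values in $[0,1]$, then there is a Borel predictable $\eta$ with values in $[0,1]$ such that, for the mixtures \eqref{eq:mix},
\[
\E^{\Q_1}[\varphi_\tau-\eta_\tau]=\E^{\Q_0}[\varphi_\tau-\eta_\tau]=0.
\]
\end{lemma}

\begin{proof}
The function $V_u(e):=\limsup_nY_{(u-1/n)^+}+U_u(e)$ does not depend on the model. Let $v(u,\omega,e)$ be its value at the point $(\omega,\infty)\in\Omega$.

Fix $\p\in\Pc_0$. A predictable process in the augmented filtration is indistinguishable from a $\mathbb G^0$-predictable one, see \cite[Lemma I.2.17]{JS}. By a monotone class argument this extends to functions of $e$. So $V$ agrees with a $\mathbb G^0$-predictable function $V^\p$ for all $(u,e)$, outside one $\p$-null set.

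The value $\eta^\p(u,\omega,e)$ of $V^\p_u(e)$ at $(\omega,\infty)$ is Borel predictable. It is also the value at $(\omega,u,e)$, because $\Gc^0_{u-}$ does not separate these two points. Since $\p(\tau=\infty\mid\Fc_T)>0$, we have
\begin{equation}\label{eq:v}
v(\cdot,\omega,\cdot)=\eta^\p(\cdot,\omega,\cdot)\quad\text{for a.e. }\omega\text{ under the market law of }\p.
\end{equation}
With \eqref{eq:jump}, this gives $v_\tau=\eta^\p_\tau=\E^\p[\varphi_\tau\mid\Gc^-]$, $\p$-a.s.

Now apply \eqref{eq:v} to $\bar\p$. The exceptional paths lie in a Borel set that is $\R^\theta$-null for $\pi$-a.e. $\theta$. For these $\theta$ and for \emph{all} $\theta'$, the variable $\eta^{\bar\p}_\tau$ is a version of $\E^{\p^{\theta,\theta'}}[\varphi_\tau\mid\Gc^-]$. Truncate $\eta^{\bar\p}$ to $[0,1]$ and integrate over the parameters.
\end{proof}

\subsection{The hazard ambiguity case: the Lipschitz threshold}

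Let $\Mf$ be a non-empty set of laws $m$ on $(0,T)\cup\{\infty\}$, with no atom in $(0,T)$ and with $m(\{\infty\})>0$. We say that $\Mf$ is \emph{stable under small lags} if each $m\in\Mf$ has an order $k$ such that $m\circ\psi^{-1}\in\Mf$ for all lags of order $k$. We say that it is \emph{stable under stopping} if, for all $m\in\Mf$ and $t<T$, it contains
\[
m^t:=m|_{(0,t]}+m((t,\infty])\,\delta_\infty.
\]

\begin{theorem}\label{thm:hazard}
Let $\Mf$ be stable under small lags, and let $\Pc_0:=\{\R\otimes m:\R\in\Vc,\ m\in\Mf\}$.
\begin{enumerate}
\item If every $m\in\Mf$ has a density on $(0,T)$, then in any model-dependent solution the family $(U^\p)$ can be replaced by a single $U$.
\item Otherwise, there is a $\{0,1\}$-valued payoff for which \eqref{eq:2bsde} has no solution, for any generator.
\item In case (b), assume also that $\Mf$ is stable under stopping. Then for the same payoff and $F^\p=0$ there is a model-dependent solution. Its integrands can be chosen equal on any given countable subfamily of $\Pc_0$.
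\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemmas~\ref{lem:sing} and \ref{lem:average}, applied to $\arctan\varphi$, the payoff has a common decomposition $\xi^a$. Set $U_u:=(\xi^a_u-Y_{u-})\ind_{u\le\tau}$. Here $Y_{u-}$ denotes $\limsup_nY_{(u-1/n)^+}$, replaced by $0$ if it is infinite. By \eqref{eq:jump}, $U_\tau=U^\p_\tau$ a.s. on $\{\tau<T\}$. Thus $U=U^\p$ almost everywhere for the compensator, and \eqref{eq:2bsde} is unchanged.\medskip

(b) Let $m\in\Mf$ have a non-zero singular part on $(0,T)$, and let $\p$ be the product of Wiener measure and $m$. This model is interior, and $\sing(\p)>0$ by Lemma~\ref{lem:sing}. Carry out the proof of Theorem~\ref{thm:main} with $4\varepsilon<\sing(\p)$, and take
\[
\xi:=1-(\ind_B)_\tau.
\]
Lemma~\ref{lem:reduce} applies because $\Vc$ is closed under mixtures. If a solution existed, it would provide $\eta$ such that $(\ind_B)_\tau-(1-\eta)_\tau$ has mean zero under $\Q_0$ and $\Q_1$. This contradicts \eqref{eq:gap}.\medskip

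(c) For $\p=\R\otimes m\in\Pc_0$, Proposition~\ref{prop:alone}(b) gives a Borel predictable $\eta^\p$ with values in $[0,1]$ and $\eta^\p_\tau=(\ind_B)_\tau$, $\p$-a.s. It also allows one choice for any given countable subfamily. The compensator of the default is $\Lambda_{\cdot\wedge\tau}$, where $\Lambda_t:=-\log m((t,\infty])$ is bounded and continuous. Set $Z:=0$, $M^\p:=0$ and
\[
Y_t:=\ind_{t<\tau}+\xi\ind_{t\ge\tau},\qquad U^\p_t:=-\eta^\p_t\ind_{t\le\tau},\qquad K^\p_t:=\int_0^{t\wedge\tau}\eta^\p_s\,d\Lambda_s.
\]
Then $Y=1+\int U^\p d\tilde N^\p-K^\p$, which is \eqref{eq:2bsde}. By Remark~\ref{rem:agree}, the model $\p':=\R\otimes m^t$ agrees with $\p$ on $\Gc_t$. Since $K^{\p'}$ is constant after $t$, the minimality condition holds.
\end{proof}

Let $h:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $h(0)=0$. Let $\Mf_h$ be the set of laws $m$ with $m(\{\infty\})>0$ such that, for some constant $C_m$, we have $m(I)\le C_mh(|I|)$ for all intervals $I\subset(0,T)$.

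\begin{corollary}[Sharp modulus]\label{cor:modulus}
Take $\Mf=\Mf_h$. If $h(r)/r$ is bounded as $r\downarrow0$, conclusion (a) of Theorem~\ref{thm:hazard} holds. Otherwise, conclusions (b) and (c) hold.
\end{corollary}

\begin{proof}
The set $\Mf_h$ is stable under stopping. It is stable under lags because $\chi$ is $2$-Lipschitz and $h(2r)\le2h(r)$. If $h(r)/r$ is bounded, all its elements have densities.

Otherwise $h(r)/r\to\infty$ by concavity. We recall why $\Mf_h$ then contains a singular law, a classical fact, see \cite{HK}. Choose positive integers $d_i$ with $d_{i+1}\ge d_i+2$ and $h(r)\ge2^ir$ for $r\le T2^{-d_i}$. Let $\zeta\in[0,1]$ have binary digits $0$ at the positions $d_i$, and independent fair digits elsewhere. The law of $T\zeta$ is carried by a Lebesgue-null set. If $d_i\le n<d_{i+1}$, it gives each dyadic subinterval of $[0,T]$ of length $r=T2^{-n}$ a mass at most $2^{i-n}\le h(r)/T$. Covering an arbitrary interval by at most three dyadic intervals of comparable length gives the required bound. The average of this law and $\delta_\infty$ belongs to $\Mf_h$.
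\end{proof}

\subsection{The recovery ambiguity case: existence is equivalent to domination}

Let $\Lc$ be a non-empty analytic set of probability measures on $E$, for the topology of weak convergence. Fix $0\le\underline\lambda\le\overline\lambda<\infty$ with $\overline\lambda>0$. The family $\Pc(\Lc)$ consists of the models
\[
\p(d\omega,du,de)=\R(d\omega)\,\lambda_u\exp(-\Lambda_u)\,du\,\nu_u(de),\qquad\p(d\omega,\{\infty\})=\R(d\omega)\exp(-\Lambda_T).
\]
Here $\R\in\Vc$, the processes $\lambda$ and $\nu$ are Borel predictable with values in $[\underline\lambda,\overline\lambda]$ and $\Lc$, and $\Lambda:=\int_0^\cdot\lambda_sds$. These models are exogenous. When $\underline\lambda=\overline\lambda$, the default time is exponential and independent of $X$ in all of them, which is the second example of the $\Pc_0$-density hypothesis in \cite{GM}.

A \emph{Lipschitz generator} is one of the form
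\[
F^\p_t(y,z,u)=f_t\Big(X,y,z,\lambda_t\int_Eu\,d\nu_t\Big),
\]
where $f$ is Borel, non-anticipative in $X$, uniformly Lipschitz in its last three arguments, and bounded when they vanish.

For probabilities $\nu,\varrho$ on $E$, let $\sing_\varrho(\nu)$ be the mass of the part of $\nu$ that is singular to $\varrho$. We set
\[
\sing(\Lc):=\inf_\varrho\,\sup_{\nu\in\Lc}\sing_\varrho(\nu),\qquad p:=1-e^{-\overline\lambda T}.
\]
The infimum is attained, at any convex combination with positive weights of a minimizing sequence. Hence $\sing(\Lc)=0$ if and only if $\Lc$ is dominated.

\begin{theorem}\label{thm:mark}
We have $\frac p2\,\sing(\Lc)\le\err(\Pc(\Lc))\le p\,\sing(\Lc)$. For $\Pc_0=\Pc(\Lc)$, the following are equivalent.
\begin{enumerate}
\item $\Lc$ is dominated.
\item Equation \eqref{eq:2bsde} has a solution for every bounded payoff and every Lipschitz generator.
\item For every $\{0,1\}$-valued payoff, \eqref{eq:2bsde} has a solution for some generator.
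\end{enumerate}
\end{theorem}

The proof uses the next lemma, which is proved in Appendix~\ref{app}. We write $x|i$ for the first $i$ terms of a sequence $x$.

\begin{lemma}\label{lem:cantor}
Let $0<c<\sing(\Lc)$. There are a continuous map $x\mapsto\nu^x$ from $\{0,1\}^{\mathbb N}$ to $\Lc$ and open sets $O_w\subset E$, indexed by the non-empty finite binary words, with the following properties. Distinct words of equal length give disjoint sets, and $\nu^x(O_{x|i})>c$ for all $x$ and $i\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mark}]
Clearly (b) implies (c). We prove the two bounds, show that (c) implies (a), and finally construct a solution under (a).\medskip

\textit{Step 1. Upper bound.} Take $\xi^a$ from Lemma~\ref{lem:average} and fix $\varrho$. By Fubini's theorem, for every $\omega$ and a.e. $u$, the set $\{e:\varphi(u,\omega,e)\ne\xi^a(u,\omega,e)\}$ is $\varrho$-null. Therefore
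\[
\p(\varphi_\tau\ne\xi^a_\tau)\le p\sup_{\nu\in\Lc}\sing_\varrho(\nu),\qquad\p\in\Pc(\Lc).
\]
This gives the upper bound. It also gives a common decomposition when $\Lc$ is dominated.\medskip

\textit{Step 2. Lower bound and non-existence.} Let $0<c<\sing(\Lc)$ and apply Lemma~\ref{lem:cantor}. Define
\[
C_x:=\bigcup_{x'\sim x}\limsup_iO_{x'|i}.
\]
The set $\{(x,e):e\in C_x\}$ is Borel, and $C_x$ is unchanged by finite modifications of $x$. By Fatou's lemma, $\nu^x(C_x)\ge c$. For fixed $e$ and a sequence $x$ of independent fair bits, disjointness shows that $e\in O_{x|i}$ has probability at most $2^{-i}$. By the Borel--Cantelli lemma and a countable union,
\begin{equation}\label{eq:BC}
\text{for every }e\in E,\text{ we have }e\notin C_x\text{ for a.e. }x.
\end{equation}

Use the indices $n=(i,j)$ with $i\ge1$ and $j$ odd, $0<j<2^{i+1}$. Put $s_{i,j}:=j2^{-i}T$ and $m_{i,j}:=2$. The times $s_n$ are distinct. Apply Lemma~\ref{lem:code} to a Brownian market and the indices with $s_n<T$, choosing $k$ with $(1+1/k)^2\le\bar a$. Set $\hat\theta_n:=0$ for the other indices.

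For $u\in(0,T)$, let $n_i(u)$ be the index of the first time of level $i$ strictly after $u$. Then $u<s_{n_i(u)}\le u+2^{1-i}T$. Define
\[
x_\theta(u):=(\theta_{n_i(u)})_{i\ge1},\qquad\varphi(u,\omega,e):=\ind\big\{e\in C_{x_{\hat\theta(\omega)}(u)}\big\}.
\]
If $\omega=\omega'$ on $[0,s]$ with $s>u$, then $x_{\hat\theta(\omega)}(u)\sim x_{\hat\theta(\omega')}(u)$. Hence $\varphi$ is progressive.

Let $W$ be a Brownian motion. Let $\p^{\theta,\theta'}\in\Pc(\Lc)$ have the law of $S_\theta W$ as market law, the constant intensity $\overline\lambda$, and the deterministic mark laws $\nu_u:=\nu^{x_{\theta'}(u)}$. Under this model, a.s. $x_{\hat\theta(X)}(u)\sim x_\theta(u)$ for all $u$. Consequently,
\[
\E^{\p^{\theta,\theta'}}[\varphi_\tau]=\int_0^T\overline\lambda e^{-\overline\lambda u}\,\nu^{x_{\theta'}(u)}\big(C_{x_\theta(u)}\big)\,du.
\]
Under $\pi$, the sequence $x_\theta(u)$ consists of independent fair bits. For the mixtures \eqref{eq:mix} we get $\E^{\Q_1}[\varphi_\tau]\ge pc$ and, by \eqref{eq:BC}, $\E^{\Q_0}[\varphi_\tau]=0$.

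For a bounded Borel predictable $\eta$,
\[
\E^{\p^{\theta,\theta'}}[\eta_\tau]=\int_0^T\overline\lambda\exp(-\overline\lambda u)\int_E\E[\eta(u,S_\theta W,e)]\,\nu^{x_{\theta'}(u)}(de)\,du.
\]
For fixed $u$, the inner integral involves only the $\theta_n$ with $s_n<u$ and the $\theta'_n$ with $s_n>u$. These have the same joint law whether $\theta'$ equals $\theta$ or is an independent copy of it. Hence $\E^{\Q_1}[\eta_\tau]=\E^{\Q_0}[\eta_\tau]$, and
\[
\E^{\Q_1}[\varphi_\tau-\eta_\tau]-\E^{\Q_0}[\varphi_\tau-\eta_\tau]\ge pc.
\]
Letting $c\uparrow\sing(\Lc)$ gives the lower bound. By Lemma~\ref{lem:reduce}, the payoff $\xi=\varphi_\tau$ admits no solution for any generator. Thus (c) implies (a).\medskip

\textit{Step 3. Auxiliary 2BSDE.} Assume (a). We follow the reduction of \cite[Theorem 1]{GM}, with an additional supremum in the generator. Let $\xi$ be bounded, and take the bounded $\xi^a$ from Step 1. For $l\in[\underline\lambda,\overline\lambda]$ and $\nu\in\Lc$, put
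\[
H_t(y,z;l,\nu):=f_t(X,y,z,w)+w,\qquad\text{where }w:=l\Big(\int_E\xi^a_t\,d\nu-y\Big),
\]
and let $F^b_t(y,z):=\sup_{l,\nu}H_t(y,z;l,\nu)$. A dominated set is separable in total variation, so the supremum can be taken over a fixed countable set $\mathcal D$ of pairs $(l,\nu)$. Hence $F^b$ is Borel, non-anticipative, uniformly Lipschitz in $(y,z)$, and bounded at $(0,0)$.

The set $\Vc$ has the measurability and stability properties required in \cite{PTZ}, see \cite{NvH}. For such a generator and a bounded Borel $\xi^b$, \cite[Theorem 4.1]{PTZ} provides square-integrable $(Y^b,Z^b,(M^{b,\R}),(K^{b,\R}))$ such that, for all $\R\in\Vc$,
\[
Y^b_t=\xi^b+\int_t^TF^b_s(Y^b_s,Z^b_s)\,ds-\int_t^TZ^b_s\,dX_s-\int_t^TdM^{b,\R}_s+K^{b,\R}_T-K^{b,\R}_t,\quad\R\text{-a.s.}
\]
Here $M^{b,\R}$ is a martingale orthogonal to $X$, and $K^{b,\R}$ is predictable and non-decreasing, with
\begin{equation}\label{eq:minb}
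\essinf_{\R'\in\Vc,\ \R'=\R\text{ on }\Fc_{t+}}\E^{\R'}\big[K^{b,\R'}_T-K^{b,\R'}_t\mid\Fc_{t+}\big]=0,\quad\R\text{-a.s.}
\end{equation}
See also \cite{PRS} for a general treatment. For $\p$ given by $(\R,\lambda,\nu)$, define
\begin{gather*}
Y_t:=Y^b_t\ind_{t<\tau}+\xi\ind_{t\ge\tau},\qquad Z_t:=Z^b_t\ind_{t\le\tau},\qquad U_t(e):=(\xi^a_t(e)-Y^b_{t-})\ind_{t\le\tau},\\
M^\p_t:=M^{b,\R}_{t\wedge\tau},\qquad K^\p_t:=K^{b,\R}_{t\wedge\tau}+\int_0^{t\wedge\tau}\big(F^b_s(Y^b_s,Z^b_s)-H_s(Y^b_s,Z^b_s;\lambda_s,\nu_s)\big)\,ds.
\end{gather*}
The last integrand is non-negative. It is bounded by a constant times $1+|Y^b_s|+|Z^b_s|$, so all integrability conditions are inherited.

Before $\tau$, the auxiliary equation gives the dynamics \eqref{eq:2bsde} by substitution. The conditional law of $\tau$ given $\Fc_T$ is atomless on $(0,T)$, so $Y^b$, $M^{b,\R}$ and $K^{b,\R}$ a.s. do not jump at $\tau$. Thus $\Delta Y_\tau=U_\tau(L)$ and $\Delta M^\p_\tau=0$. By immersion, $M^\p$ is a $\mathbb G$-martingale orthogonal to $X$.\medskip

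\textit{Step 4. Minimality condition.} Fix $\p$ as above, $t<T$ and $\varepsilon>0$. Let $\R'\in\Vc$ agree with $\R$ on $\Fc_{t+}$. Under $\R'$, take Borel predictable versions of $Y^b_-$ and $Z^b$. Define $(\lambda'_s,\nu'_s):=(\lambda_s,\nu_s)$ for $s\le t$. For $s>t$, let it be the first element of $\mathcal D$ that attains $F^b_s(Y^b_{s-},Z^b_s)$ up to $\varepsilon$.

The resulting model $\p'$ belongs to $\Pc(\Lc)$, and it agrees with $\p$ on $\Gc_t$ by Remark~\ref{rem:agree}. By immersion,
\[
\E^{\p'}\big[K^{\p'}_{T\wedge\tau}-K^{\p'}_{t\wedge\tau}\mid\Gc_t\big]\le\E^{\R'}\big[K^{b,\R'}_T-K^{b,\R'}_t\mid\Fc_{t+}\big]+\varepsilon T.
\]
Minimality follows from \eqref{eq:minb}. This proves (b).
\end{proof}

\noindent\textbf{Examples.}
\begin{enumerate}[label=(\arabic*)]
\item If $E$ is a single point, $\Lc$ is dominated. For bounded payoffs and the generators above, the existence of a single $U$ obtained in \cite{GM} thus extends to an intensity known only to lie in an interval.
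\item Let $L$ be a recovery rate whose schedule is known only to lie in $[r_0,r_1]$, with $r_0<r_1$. Then $\Lc=\{\delta_r:r_0\le r\le r_1\}$ and $\sing(\Lc)=1$. Existence fails for a $\{0,1\}$-valued payoff, even if $\underline\lambda=\overline\lambda$. Moreover $\err(\Pc(\Lc))=p/2$, since the constant $\eta=1/2$ attains the lower bound. In the worst case over payoffs, no use of the past improves on this constant, however small $r_1-r_0$ and $\bar a-1$ are. If the recovery rate is restricted to the rationals of $[r_0,r_1]$, then $\Lc$ is dominated and existence is restored.
\end{enumerate}

\appendix
\section{A Cantor family in a non-dominated set of laws}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cantor}]
\textit{Step 1. Removing the small part.} Since $\Lc$ is analytic, $\Lc=g(\mathcal Z)$ for a complete separable metric space $\mathcal Z$ and a continuous map $g$. Call $A\subset\mathcal Z$ \emph{small} if some probability $\varrho$ satisfies $\sing_\varrho(g(z))\le c$ for all $z\in A$. A countable union of small sets is small, as one sees by taking a convex combination of the corresponding measures. The space $\mathcal Z$ is not small, because $c<\sing(\Lc)$.

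The union of all small open sets is small by separability. Its complement $\mathcal Z'$ is closed and non-empty. No non-empty relatively open subset of $\mathcal Z'$ is small. Indeed, if $V$ is open and $V\cap\mathcal Z'$ is small, then $V$ is small and so does not meet $\mathcal Z'$.\medskip

\textit{Step 2. Splitting.} Put $V_\emptyset:=\mathcal Z'$. Suppose that non-empty relatively open sets $V_w\subset\mathcal Z'$ are given for the words of length $i$. List the words of length $i+1$ as $w_1,\dots,w_r$.

By Step 1, we can choose successively points $z_j\in V_{w_j|i}$ and Borel sets $N_j\subset E$ with
\[
g(z_j)(N_j)>c,\qquad g(z_l)(N_j)=0\quad\text{for }l<j.
\]
For $j\ge2$, this uses that $V_{w_j|i}$ is not small, with $\varrho$ the average of the measures already chosen. The sets $N_j\setminus\bigcup_{l>j}N_l$ are disjoint and still have $g(z_j)$-mass larger than $c$. By inner regularity they contain compact sets with the same property. Let $O_{w_1},\dots,O_{w_r}$ be disjoint open neighbourhoods of these compact sets.

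The set $\{z:g(z)(O_{w_j})>c\}$ is open and contains $z_j$. Choose a relatively open neighbourhood $V_{w_j}$ of $z_j$ in $\mathcal Z'$, of diameter at most $2^{-i}$, whose closure lies in this set and in $V_{w_j|i}$.\medskip

\textit{Step 3. Limit.} For each $x\in\{0,1\}^{\mathbb N}$, the closures of the sets $V_{x|i}$ decrease to a single point $z_x$, which depends continuously on $x$. The measures $\nu^x:=g(z_x)$ have the required properties.
\end{proof}

\end{document}
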